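\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[textwidth=165mm, textheight=230mm, centering]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\LARGE\bf On the worst-case conditioning of distributed-order fractional matrices with space-dependent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic conditioning of the Toeplitz matrices that approximate distributed-order fractional differential equations (FDEs) is insensitive to the weights of the individual orders, as long as these are constants between two positive bounds. We let the weights vary in space, so that the matrices become
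\[
A_n=\int h^{-\alpha}D_n(\alpha)\,T_n(f_\alpha)\dd\nu(\alpha),\qquad h=\frac1n .
\]
Here $\nu$ is a probability measure on $[\alpha_0,2]$ with $\alpha_0>0$, $T_n(f_\alpha)$ is the $d$-level fractional centered difference matrix of order $\alpha$, and $D_n(\alpha)$ is an arbitrary diagonal matrix with diagonal entries in $[1,\kappa]$. We determine the largest possible condition number in the $1$-norm, up to factors depending only on $d,\alpha_0,\kappa$. It is $\exp\int_0^{\log n}e_\kappa(t)\dd t$, where $e_\kappa(t)$ is an expectile of the normalized measure $\e^{t\alpha}\dd\nu(\alpha)$. For $n$ equispaced orders in $(1,2]$ this gives $n^2/(\log n)^{a}$ with $(1-a)\e^{a}=1-1/\kappa$, in place of the constant-weight value $n^2/\log n$. The worst loss in the spectral norm lies between two positive powers of the worst loss in the $1$-norm. For fixed $\nu$ and $\kappa>1$, these losses stay bounded if and only if $\nu$ has an atom at the top of its support. Without such an atom they are unbounded even for a single continuous weight.
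\end{abstract}

\noindent\textbf{AMS SC:} 15B05; 15A12; 26A33; 65F35

\section{Introduction}

Approximating a fractional differential equation (FDE) on a uniform grid produces large dense linear systems. Their matrices are Toeplitz, or are sums of products of a diagonal matrix and a Toeplitz matrix. Both the stability of the approximation and the speed of iterative solvers depend on the conditioning of these matrices; see \cite{DMS} for equations of a single order. A bounded positive coefficient in front of one fractional Laplacian is harmless, since it contributes only a well-conditioned diagonal factor.

A distributed-order operator superposes a whole range of orders \cite{DPSS}. Continuing \cite{MSU}, Bogoya, Grudsky, Mazza, and Serra-Capizzano \cite{BGMS} studied the matrices
\begin{equation}\label{eq:source}
\sum_{j=0}^{n-1}c_j\,h^{jh}\,T_n(f_j),\qquad h=\frac1n,\qquad f_j\sim|\theta|^{2-jh},\qquad 0<c_*\le c_j\le c^* .
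\end{equation}
Their analysis rests on a reduction theorem: because $T_n(\cdot)$ is a linear positive operator, the extreme eigenvalues and the condition number have the same order as for $c_j\equiv1$. They proved that the minimal eigenvalue is $O(h)$ and observed a condition number of order $n^2/\log n$. A matching lower bound for the minimal eigenvalue was given in \cite{BGST}. Both papers ask for a treatment of dimensions $d\ge2$.

In a heterogeneous medium the share of each order changes from point to point. The operator is then $\int c(x,\alpha)(-\Delta)^{\alpha/2}u(x)\dd\nu(\alpha)$, and the numbers $c_j$ in \eqref{eq:source} become diagonal matrices. These cannot be factored out, and symmetry is lost. We ask what becomes of the reduction theorem when, as in \eqref{eq:source}, only two bounds on the weights are known. We use fractional centered differences \cite{HZD} on $\Omega_n:=\{1,\dots,n\}^d$ and consider
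\begin{equation}\label{eq:A}
A_n(c):=\int h^{-\alpha}\operatorname{diag}\big(c_x(\alpha)\big)_{x\in\Omega_n}T_n(f_\alpha)\dd\nu(\alpha),\qquad
f_\alpha(\theta):=\Big(\sum_{i=1}^d4\sin^2\frac{\theta_i}2\Big)^{\alpha/2}.
\end{equation}
The order distribution $\nu$ is a probability measure on $[\alpha_0,2]$, $\alpha_0>0$, which may depend on $n$. Each $c_x$ belongs to the set $\cW$ of Borel functions from $[\alpha_0,2]$ to $[1,\kappa]$. The answer is expressed through
\begin{equation}\label{eq:Psi}
\Psi(N):=\int N^\alpha\dd\nu,\qquad \dd\nu_t:=\frac{\e^{t\alpha}\dd\nu}{\Psi(\e^t)},\qquad
\Psi_\kappa(N):=\exp\int_0^{\log N}e_\kappa(t)\dd t,\qquad \Gamma(N):=\frac{\Psi_\kappa(N)}{\Psi(N)},
\end{equation}
where $e_\kappa(t)$ is the expectile \cite{NP} of $\nu_t$ defined by
\begin{equation}\label{eq:expectile}
\kappa\int(\alpha-e_\kappa(t))_+\dd\nu_t=\int(e_\kappa(t)-\alpha)_+\dd\nu_t .
\end{equation}
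For $\kappa=1$ the expectile is the mean, and $\Psi_1=\Psi$.

The eigenvalues of smallest and largest modulus keep their constant-weight orders $1$ and $\Psi(n)$ (Theorem~\ref{th:eig}). The conditioning need not keep its order. Our main result, Theorem~\ref{th:main}, states that the condition number in the $1$-norm satisfies
\[
\sup_c\,\mu_1(A_n(c))\asymp\Psi_\kappa(n),
\]
with constants independent of $n$ and of $\nu$. The worst loss is therefore $\Gamma(n)$. This is also the order of the worst maximum-norm stability constant of the transposed scheme, which approximates the Fokker--Planck form $\int(-\Delta)^{\alpha/2}(c\,u)\dd\nu$. In the spectral norm the worst loss lies between a positive power of $\Gamma(n)$ and $\Gamma(n)^{1/2}$ (Theorem~\ref{th:spectral}). For fixed $\nu$ and $\kappa>1$, the reduction theorem for the conditioning survives exactly when $\nu$ has an atom at the top of its support (Theorem~\ref{th:dich}). Thus it survives for every fixed multi-term equation and fails for every order distribution with a density. For the orders in \eqref{eq:source} the loss in the $1$-norm is an explicit power of $\log n$ (Theorem~\ref{th:equi}).

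Bounding Green functions by fundamental solutions of extremal operators is a classical idea; for nonlocal operators of one order see Felmer and Quaas \cite{FQ}. Our operators have no scaling, so power functions are not available. We replace them by the complete Bernstein function whose boundary argument is the upper envelope of the arguments of all the rows. The exponential representation behind this construction is standard \cite{SSV}, and its use in spectral problems is familiar from Kwa\'snicki's work \cite{Kw}. The lower bounds in the spectral norm use Riesz products. Kernels oscillating on a sequence of scales were used by Jiang and Xu \cite{JX} to disprove integral Aleksandrov--Bakelman--Pucci estimates for a nonlocal operator. See also \cite{ABP} for variable order and \cite{DJK} for the role of square-Dini continuity in $L_p$ estimates. We know of no earlier result giving the order of the worst condition number of \eqref{eq:A}.

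Section~\ref{sec:prel} collects the tools, and Section~\ref{sec:main} proves the general theorems. Section~\ref{sec:equi} applies them to equispaced orders. Section~\ref{sec:end} contains conclusions and open problems.

\section{A few preliminaries}\label{sec:prel}

We fix $d\ge1$, $\kappa\ge1$ and, without loss of generality, $\alpha_0\in(0,1]$. We put $\gamma_0:=\alpha_0/2$. Unless stated otherwise, the constants $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d,\kappa,\alpha_0$. For a matrix $B$, $\|B\|_p$ is the norm induced by the vector $p$-norm, $\rho(B)$ is the spectral radius, and $\mu_p(B):=\|B\|_p\|B^{-1}\|_p$. So $\|B\|_1$ is the largest absolute column sum, and $\|B\|_2^2\le\|B\|_1\|B\|_\infty$. Inequalities between vectors or matrices are entrywise.

The $d$-level Toeplitz matrix $T_n(f)$ is the compression to $\Omega_n$ of the convolution on $\Z^d$ with symbol $f$. Let $H$ be the convolution with symbol $n^2f_2$, that is, the scaled discrete Laplacian. Then $h^{-\alpha}T_n(f_\alpha)$ is the compression of $H^{\alpha/2}$, and
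\begin{equation}\label{eq:bal}
H^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty r^{\gamma-1}H(r+H)^{-1}\dd r,\qquad0<\gamma<1 .
\end{equation}
The operator $r(r+H)^{-1}$ is the convolution with a strictly positive probability distribution. Hence, for $0<\gamma\le1$, the kernel of $H^\gamma$ is summable with sum zero. It is nonpositive off the diagonal and negative at nearest neighbors. Its diagonal value lies between $n^{2\gamma}/2$ and $2d\,n^{2\gamma}$.

For $w\in\cW$ and for bounded $u\colon\Z^d\to\R$ we set
\[
\psi_w(z):=\int w(\alpha)z^{\alpha/2}\dd\nu(\alpha),\qquad (\cA u)(x):=\big(\psi_{c_x}(H)u\big)(x),\quad x\in\Omega_n .
\]
On functions vanishing outside $\Omega_n$, the operator $\cA$ acts as $A:=A_n(c)$. If $\cA u\ge0$ on $\Omega_n$ and $u\ge0$ outside, then $u\ge0$, because a negative minimum would spread from neighbor to neighbor until it left $\Omega_n$. So $A$ is invertible and $A^{-1}\ge0$. Since $\cA$ annihilates constants, we obtain two comparison principles.
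\begin{description}
\item[Supersolutions.] If $\cA u\ge g$ on $\Omega_n$ and $u\ge0$ outside $\Omega_n$, then $A^{-1}g\le u$ on $\Omega_n$.
\item[Subsolutions.] If $\cA u\le g$ on $\Omega_n$ and $u\le M$ outside $\Omega_n$, then $A^{-1}g\ge u-M$ on $\Omega_n$.
\end{description}

For $s\in\R$ and $x\in\Z^d\setminus\{0\}$ put $k_s:=\e^s(\e^s+H)^{-1}\delta_0$ and $s_x:=\log(n^2/|x|^2)$. Then
\begin{equation}\label{eq:kernel}
|x|^dk_s(x)\lesssim\min\{\e^{(s-s_x)/2},\e^{-(s-s_x)}\},\qquad |x|^dk_s(x)\gtrsim1\quad\text{if }0\le s-s_x\le1 .
\end{equation}
To see this, write $k_s=\int_0^\infty m\e^{-m\tau}P_\tau\dd\tau$, where $m=h^2\e^s$ and $P_\tau=\e^{-\tau h^2H}\delta_0$ is the heat kernel of $\Z^d$. Its Fourier integral, estimated directly and after $d+2$ integrations by parts, gives $P_\tau(x)\lesssim\min\{\tau^{-d/2},\tau|x|^{-d-2}\}$. In particular $P_\tau(x)\lesssim|x|^{1-d}\tau^{-1/2}$. Moreover $P_\tau(x)\gtrsim\tau^{-d/2}$ for $\tau\ge|x|^2\ge1$; see \cite{De}. Integration in $\tau$ yields \eqref{eq:kernel}.

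For a bounded measurable $b\colon\R\to\R$ and $z\in\mathbb C\setminus(-\infty,0]$ define
\[
E_b(z):=\exp\int_0^\infty b(\log r)\Big(\frac1{1+r}-\frac1{z+r}\Big)\dd r .
\]
Then $E_bE_{b'}=E_{b+b'}$, $E_b(1)=1$, and $E_\gamma(z)=z^\gamma$ for constant $\gamma$. We use two facts from \cite[Chapters 6 and 7]{SSV}.
\begin{description}
\item[Representation.] Let $\psi$ be a nonzero complete Bernstein function. This means that $\psi$ is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$, and has $\operatorname{Im}\psi\ge0$ in the upper half-plane. Then $\psi=\psi(1)E_b$, where $\pi b(s)$ is the argument of $\psi(-\e^s+\ii0)$ for almost every $s$.
\item[Positivity.] If $0\le b\le1$, then $E_{-b}$ is a Stieltjes function. That is, it has the form $S(z)=S_\infty+\int_{[0,\infty)}(z+r)^{-1}\dd\varrho(r)$ with $S_\infty\ge0$ and a positive measure $\varrho$.
\end{description}

Finally, let $m(t)$ and $v(t)$ be the mean and the variance of $\nu_t$. Then $m(t)=\frac{\mathrm d}{\mathrm dt}\log\Psi(\e^t)$ and $v=m'$, so
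\begin{equation}\label{eq:var}
\int_\R v(t)\dd t\le2,\qquad \log\Gamma(n)=\int_0^{\log n}\big(e_\kappa(t)-m(t)\big)\dd t .
\end{equation}
Equation \eqref{eq:expectile} says that $\max_{w\in\cW}\int w\,(\alpha-e_\kappa(t))\dd\nu_t=0$. This gives the well-known formula
\begin{equation}\label{eq:dual}
e_\kappa(t)=\max_{w\in\cW}\frac{\int\alpha w\dd\nu_t}{\int w\dd\nu_t},
\end{equation}
and therefore
\begin{equation}\label{eq:dev}
0\le e_\kappa(t)-m(t)\le(\kappa+1)\int|\alpha-q|\dd\nu_t\quad\text{for all }q\in\R .
\end{equation}
Taking $q=m(t)$ and using \eqref{eq:var} and the Cauchy--Schwarz inequality, we see that $1\le\Gamma(n)\le\exp(C\sqrt{\log n})$.

\section{Analysis of the problem}\label{sec:main}

We begin with the part of the reduction theorem that holds for all weights.

\begin{theorem}\label{th:eig}
For every $n$, $\nu$, and $c$, the matrix $A=A_n(c)$ satisfies
\[
\|A\|_1\asymp\|A\|_2\asymp\|A\|_\infty\asymp\rho(A)\asymp\Psi(n),\qquad\|A^{-1}\|_\infty\asymp\rho(A^{-1})\asymp1 .
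\]
In particular $\mu_\infty(A)\asymp\Psi(n)$. If $c_x$ does not depend on $x$, then also $\mu_1(A)\asymp\mu_2(A)\asymp\Psi(n)$.
\end{theorem}

\begin{proof}
The absolute row and column sums of $A$ are at most $4d\kappa\Psi(n)$, and its diagonal entries are at least $\Psi(n)/2$. Taking the trace gives $\rho(A)\ge\Psi(n)/2$, and the first group of relations follows.

On functions of $y=hx_1$ we have
\begin{equation}\label{eq:omega}
H^{\alpha/2}\e^{\ii\xi y}=\omega(\xi)^\alpha\e^{\ii\xi y},\qquad\omega(\xi):=2n\Big|\sin\frac{\xi}{2n}\Big| .
\end{equation}
Hence $u_+(x):=1+\cos(hx_1)$ satisfies $0\le u_+\le2$ on $\Z^d$ and $\cA u_+\ge1/3$ on $\Omega_n$. By comparison, $\|A^{-1}\|_\infty\le6$.

Next let $u_-(x):=\prod_i\sin\frac{\pi x_i}{n+1}$ on $\Omega_n$ and $u_-:=0$ outside. With $\lambda=d\pi^2$ we have $Hu_-\le\lambda u_-$ on $\Z^d$, and so $(r+H)^{-1}u_-\ge u_-/(r+\lambda)$. By \eqref{eq:bal}, $H^\gamma u_-\le\lambda^\gamma u_-$. Consequently
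\begin{equation}\label{eq:uminus}
\cA u_-\le\kappa d\pi^2u_- ,
\end{equation}
which gives $\rho(A^{-1})\ge1/(\kappa d\pi^2)$. For the last assertion, note that $A$ is then symmetric.
\end{proof}

It remains to estimate $\|A^{-1}\|_1$ and $\|A^{-1}\|_2$. For the first of these norms we need two lemmas.

\begin{lemma}\label{lm:E}
Let $b$ be bounded by $M$ and Lipschitz with constant $M$. Then $E_b$ extends continuously to each side of the negative axis, and $E_b(-\e^s+\ii0)$ has argument $\pi b(s)$. Uniformly up to the cut,
\[
\log|E_b(z)|=\int_0^{\log|z|}b(s)\dd s+O(M).
\]
\end{lemma}

\begin{proof}
For $z>0$, the kernel in the definition of $E_b$ differs from $(\mathbf 1_{r>1}-\mathbf 1_{r>z})/r$ by a function of $L^1$ norm at most $4\log2$. For general $z$ with $|z|=\e^s$, subtracting the constant $b(s)$ gives
\[
\log E_b(z)-\log E_b(|z|)=\ii\,b(s)\arg z+\int_0^\infty\big(b(\log r)-b(s)\big)\Big(\frac1{|z|+r}-\frac1{z+r}\Big)\dd r .
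\]
Put $r=|z|\tau$. The integrand, as a function of $\tau$, is dominated by $4M\min\{1,|\log\tau|\}/|\tau^2-1|$, which is integrable. So the integral is $O(M)$ and is continuous up to the cut. On the cut it is real.
\end{proof}

Each $\psi_w$ is a complete Bernstein function. Its boundary value $\psi_w(-\e^s+\ii0)=\int w\,\e^{s\alpha/2}\e^{\ii\pi\alpha/2}\dd\nu$ is a superposition of numbers with arguments in $[\pi\gamma_0,\pi]$. Therefore
\begin{equation}\label{eq:mod}
|\psi_w(-\e^s+\ii0)|\asymp\Psi(\e^{s/2}).
\end{equation}
We denote its argument by $\pi\beta_w(s)$, so that $\gamma_0\le\beta_w\le1$ and $\psi_w=\psi_w(1)E_{\beta_w}$. The central object of the proof is the envelope
\[
\beta(s):=\sup_{w\in\cW}\beta_w(s).
\]
For $q\in[\gamma_0,1]$, let $w_q\in\cW$ be the weight equal to $\kappa$ where $\alpha/2>q$ and to $1$ elsewhere.

\begin{lemma}\label{lm:beta}
The following statements hold.
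\begin{enumerate}
\item[(i)] The functions $\beta_w$ and $\beta$ are nondecreasing and Lipschitz with constant $C$.
\item[(ii)] $E_\beta(n^2)\asymp\Psi_\kappa(n)$.
\item[(iii)] $\int_s^{s+\ell}(\beta-\beta_w)\le C+\ell/8$ for all $s\in\R$, $\ell\ge0$, and $w\in\cW$.
\item[(iv)] $\beta(s)-\beta_{w_q}(s)\le C_0|\beta(s)-q|$ for all $s$ and $q$, with a constant $C_0\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=s/2$ and $\gamma=\alpha/2$. Let $\varpi$ be the probability measure proportional to $w\dd\nu_t$. Differentiation gives
\[
\pi\beta_w'(s)=\frac{\iint(\gamma-\gamma')\sin\pi(\gamma-\gamma')\dd\varpi\dd\varpi}{2\,\big|\int\e^{\ii\pi\gamma}\dd\varpi\big|^2}.
\]
By \eqref{eq:mod} this lies in $[0,C]$, which proves (i).

Let $\bar\alpha$ be the mean of $\varpi$. The variance of $\varpi$ is at most $\kappa v(t)$, so $Z:=\int\e^{\ii\pi(\alpha-\bar\alpha)/2}\dd\varpi$ satisfies $|Z-1|\le Cv(t)$. Since $|\arg Z|\le\pi|Z-1|$, we get
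\begin{equation}\label{eq:mean}
|2\beta_w(2t)-\bar\alpha|\le Cv(t).
\end{equation}
Taking the supremum over $w$ and using \eqref{eq:dual} yields $|2\beta(2t)-e_\kappa(t)|\le Cv(t)$. Now (ii) follows from Lemma~\ref{lm:E} and \eqref{eq:var}.

We also have $|\bar\alpha-m(t)|\le\kappa\sqrt{v(t)}$ and $v\le1$. Hence \eqref{eq:mean} gives $\beta(s)-\beta_w(s)\le C\sqrt{v(s/2)}$. By \eqref{eq:var} and the Cauchy--Schwarz inequality, the integral in (iii) is at most $C\sqrt\ell$, and (iii) follows.

For (iv), fix $s$ and put
\[
G(w):=\int w\,\e^{s\gamma}\sin\pi(\gamma-\beta(s))\dd\nu=-|\psi_w(-\e^s+\ii0)|\sin\pi\big(\beta(s)-\beta_w(s)\big).
\]
The second expression shows that $\sup_wG(w)=0$. The first shows that the supremum is attained at $w_{\beta(s)}$. The weights $w_q$ and $w_{\beta(s)}$ differ only where $\gamma$ lies between $q$ and $\beta(s)$. Therefore
\[
-G(w_q)\le\pi(\kappa-1)\,|\beta(s)-q|\,\Psi(\e^{s/2}).
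\]
We conclude by \eqref{eq:mod}, since $0\le\beta-\beta_{w_q}\le1-\gamma_0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every $n\ge1$ and every probability measure $\nu$ on $[\alpha_0,2]$,
\[
\sup_c\|A_n(c)^{-1}\|_1\asymp\Gamma(n),\qquad\sup_c\mu_1(A_n(c))\asymp\Psi_\kappa(n).
\]
The lower bounds are realized by a weight taking only the values $1$ and $\kappa$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:eig}, it suffices to prove the first relation.

\smallskip\noindent\emph{Step 1: the upper bound.}
We work with functions on $\Z^d$ of period $2n$ in each variable, that is, on a torus with $N=(2n)^d$ points. There $H$ has eigenvalues $\lambda_j$, $j\in(-n,n]^d$, with $4|j|^2\le\lambda_j\le4dn^2$. Fix $x_0\in\Omega_n$ and let $\delta^\circ:=\delta_{x_0}-1/N$ on the torus. Functions of $H$ applied to $\delta^\circ$ involve only the nonzero eigenvalues. We have
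\[
\e^{-\tau H}\delta^\circ\ge-C\e^{-\tau}h^d\qquad(\tau\ge0).
\]
For $\tau\le1$ this follows from the positivity of $\e^{-\tau H}$, and for $\tau\ge1$ from the Fourier expansion. Integrating against $\e^{-r\tau}$ gives $(r+H)^{-1}\delta^\circ\ge-Ch^d/(1+r)$ for $r\ge0$. Hence every Stieltjes function $S$ satisfies
\begin{equation}\label{eq:stieltjes}
S(H)\delta^\circ\ge-CS(1)h^d,\qquad\big(S(H)\delta^\circ\big)(x_0)=\frac1N\sum_{j\ne0}S(\lambda_j)\ge\frac12S(4dn^2).
\end{equation}

Set $u:=E_{-\beta}(H)\delta^\circ$. It has mean zero, and $u\ge-Ch^d$ by \eqref{eq:stieltjes}. Since $0\le\beta-\beta_w\le1$, the function
\[
S_w:=\psi_wE_{-\beta}=\psi_w(1)E_{-(\beta-\beta_w)}
\]
is a Stieltjes function for \emph{every} $w\in\cW$. It satisfies $S_w(1)\le\kappa$, and $S_w(4dn^2)\gtrsim1/\Gamma(n)$ by Lemmas~\ref{lm:E} and~\ref{lm:beta}(ii). Now $(\cA u)(x)=(S_{c_x}(H)\delta^\circ)(x)$. Applying \eqref{eq:stieltjes} in each row separately, we get
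\[
\cA u\ge\frac{\delta_{x_0}}{C\,\Gamma(n)}-Ch^d\quad\text{on }\Omega_n .
\]
For a suitable constant $C'$, the function $U:=u+C'h^d(1+u_+)$ is therefore nonnegative on $\Z^d$ and satisfies $\cA U\ge\delta_{x_0}/(C\Gamma(n))$ on $\Omega_n$. The sum of $U$ over $\Omega_n$ is at most its sum over a box of side $2n$ containing $\Omega_n$. That sum is $O(1)$, because $u$ has mean zero. By comparison, the column $x_0$ of $A^{-1}$ has sum at most $C\Gamma(n)$.

\smallskip\noindent\emph{Step 2: a candidate subsolution.}
For bounded $n$ the lower bound follows from Theorem~\ref{th:eig}, so we take $n$ large. We translate the lattice so that a central point of $\Omega_n$ becomes $0$. Then $|x|\ge n/2$ outside $\Omega_n$. Choose
\[
c_0\equiv1,\qquad c_x:=w_{\beta(s_x)}\quad(x\ne0).
\]
The weight $c_x$ realizes the envelope at $s=s_x$, but in general not at other values of $s$. We compensate by lowering the envelope by an integrable amount. Put $\vartheta:=\gamma_0/4$ and
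\[
V(s):=\int_\R\e^{-\vartheta|s-s'|}\dd\beta(s').
\]
Since $\beta$ is nondecreasing with total variation at most $1$, we have $V\le1$, $\int_\R V\le2/\vartheta$, and
\begin{equation}\label{eq:V}
V(s)\le\e^{\vartheta|s-s'|}V(s'),\qquad|\beta(s)-\beta(s')|\le\e^{\vartheta|s-s'|}\min\{V(s),V(s')\}.
\end{equation}
Let $L\ge1$ and $s_0\ge3$ be constants to be chosen, and define
\[
b(s):=\max\Big\{\frac{\gamma_0}2,\ \min\big\{\beta(s)-2C_0\e^{\vartheta L}V(s),\ s-s_0\big\}\Big\}.
\]
Then $\gamma_0/2\le b\le\beta$, $b=\gamma_0/2$ on $(-\infty,s_0]$, and
\begin{equation}\label{eq:loss}
\int_0^\infty(\beta-b)\le\frac{4C_0\e^{\vartheta L}}{\vartheta}+s_0+1 .
\end{equation}
The Lipschitz constant of $b$ is bounded independently of $L$ and $s_0$. Indeed $|V'|\le\vartheta V$, and $2C_0\e^{\vartheta L}V\le1$ wherever $b>\gamma_0/2$. For this reason, the constants in Steps 2 and 3 do not depend on $L$ or $s_0$.

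Let $u:=E_{-b}(H)\delta_0$ on $\Z^d$. This is a bounded function, because $E_{-b}(n^2f_2(\theta))=O(|\theta|^{-\gamma_0})$ is integrable. We shall use Cauchy's formula
\begin{equation}\label{eq:cauchy}
G(z)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}G(-r+\ii0)}{z+r}\dd r .
\end{equation}
It holds when $G$ is holomorphic off $(-\infty,0]$, real on $(0,\infty)$, and continuous up to the negative axis, and is $O(|z|^{\epsilon-1})$ at $0$ and $O(|z|^{-\epsilon})$ at $\infty$ for some $\epsilon>0$. By Lemma~\ref{lm:E} it applies to $E_{-b}$, and gives
\[
u(x)=\frac1\pi\int_\R|E_{-b}(-\e^s+\ii0)|\,\sin(\pi b(s))\,k_s(x)\dd s .
\]
The modulus in this integral is $\lesssim\e^{-\gamma_0s/2}$ for all $s$, and $\asymp\e^{-\gamma_0s/2}$ for $s\le s_0$. By \eqref{eq:kernel},
\begin{equation}\label{eq:usize}
u(x)\lesssim h^d\Big(\frac n{|x|}\Big)^{d-\gamma_0}\quad(x\ne0),\qquad u(x)\gtrsim h^d\Big(\frac n{|x|}\Big)^{d-\gamma_0}\quad\text{if }s_x\le s_0-1 .
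\end{equation}

\smallskip\noindent\emph{Step 3: $\cA u\le0$ on $\Omega_n\setminus\{0\}$.}
Fix $x\in\Omega_n\setminus\{0\}$. Write $w=c_x$, $\tau=s-s_x$, $\phi:=\beta_w-b$, and $F:=\psi_wE_{-b}=\psi_w(1)E_\phi$. We have
\[
-(\beta-\beta_w)\le\phi\le1-\gamma_0/2\quad\text{on }\R,\qquad\phi\ge\gamma_0/2\quad\text{on }(-\infty,s_0].
\]
So \eqref{eq:cauchy} applies to $F(z)/z$. Since $x\ne0$, it gives
\[
(\cA u)(x)=(F(H)\delta_0)(x)=-\frac{F(\e^{s_x})}{\pi|x|^d}\int_\R W(s)\sin(\pi\phi(s))\dd s,\qquad W(s):=\frac{|F(-\e^s+\ii0)|}{F(\e^{s_x})}\,|x|^dk_s(x).
\]
By Lemma~\ref{lm:E}, the quotient in $W$ is $\asymp\exp\int_{s_x}^s\phi$. This is $\lesssim\e^{(1-\gamma_0/2)\tau}$ for $\tau\ge0$, and $\lesssim\e^{|\tau|/8}$ for $\tau\le0$ by Lemma~\ref{lm:beta}(iii). Together with \eqref{eq:kernel} and $\gamma_0\le1/2$, this shows that
\[
W\lesssim\e^{-2\vartheta|\tau|}\quad\text{on }\R,\qquad W\gtrsim1\quad\text{for }0\le\tau\le1 .
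\]
By Lemma~\ref{lm:beta}(iv) and \eqref{eq:V},
\[
\beta(s)-\beta_w(s)\le C_0\e^{\vartheta|\tau|}\min\{V(s),V(s_x)\}.
\]
For $|\tau|\le L$, the definition of $b$ then gives $\phi(s)\ge\min\{\gamma_0/2,\,C_0\e^{\vartheta L}V(s)\}\ge0$, so that $\sin\pi\phi\ge0$. For $0\le\tau\le1$ the same bound gives $\phi(s)\ge\gamma_0V(s_x)/2$, and so $\sin\pi\phi\gtrsim V(s_x)$. For $|\tau|>L$ we have $\sin\pi\phi\ge-\pi C_0\e^{\vartheta|\tau|}V(s_x)$. Altogether,
\[
\int_\R W\sin(\pi\phi)\dd s\ge V(s_x)\big(C^{-1}-C\e^{-\vartheta L}\big).
\]
We fix $L$ so large that the last factor is positive.

\smallskip\noindent\emph{Step 4: the lower bound.}
By \eqref{eq:usize}, $u\le C_1h^d$ outside $\Omega_n$, with $C_1$ independent of $s_0$. By the same estimate we can fix $s_0$ so large that the annulus $s_0-3\le s_x\le s_0-1$ lies in $\Omega_n$ and $u\ge2C_1h^d$ on it. For large $n$ this annulus contains $\gtrsim n^d$ points.

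Let $J:=(\cA u)(0)$. It is the mean over $\theta\in[-\pi,\pi]^d$ of $F(n^2f_2(\theta))$, where now $F=\psi_wE_{-b}$ with $w\equiv1$. By \eqref{eq:loss} and Lemmas~\ref{lm:E} and~\ref{lm:beta}(ii), $F(n^2)\asymp1/\Gamma(n)$. By Lemmas~\ref{lm:E} and~\ref{lm:beta}(iii), $F(n^2f_2)\lesssim F(n^2)f_2^{-1/8}$, and $f_2^{-1/8}$ is integrable. Hence $0<J\lesssim1/\Gamma(n)$.

Step 3 shows that $\cA u\le J\delta_0$ on $\Omega_n$. By comparison, $JA^{-1}\delta_0\ge u-C_1h^d$. Summing over the annulus and using $A^{-1}\ge0$, we obtain $J\|A^{-1}\|_1\gtrsim1$.
\end{proof}

The weight just used produces a large column at one point. For the spectral norm we use weights that act on many columns at once. They oscillate in $y=hx_1$ on a sequence of scales. For a $2\pi$-periodic function $p$, let $\|p\|$ denote its root mean square.

\begin{lemma}\label{lm:cascade}
For every $M\ge2$ there is $R=R(M,d,\kappa,\alpha_0)$ with the following property. For $k=1,\dots,K$, let $\eta_k\in(0,1]$ and $\xi_k\in2\pi\mathbb N$, and put $\xi_0:=1$. Let $\varphi_k$ and $p_k$ be real trigonometric polynomials of degree at most $M$, where $\varphi_k$ has mean zero, $|\varphi_k|\le M$, and $M^{-1}\le p_k\le M$. Suppose that, for $k=1,\dots,K$,
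\begin{gather}
R\,\xi_{k-1}\le\eta_k\xi_k,\qquad R\,\xi_k\le\eta_kn,\label{eq:lac}\\
\cA[\varphi_k(\xi_ky)]\le\Psi(\xi_k)\big(p_k(\xi_ky)-1-\eta_k\big)\quad\text{on }\Omega_n.\label{eq:step}
\end{gather}
Then $\|A^{-1}\|_2\gtrsim\prod_{k=1}^K\|p_k\|^{-1}$.
\end{lemma}

\begin{proof}
Assume $R\ge16M$. The constants $C_M$ below may depend on $M$ but not on $R$. Put
\[
g_0:=1,\qquad g_k(y):=\prod_{j\le k}p_j(\xi_jy),\qquad u_k:=\frac{g_{k-1}(y)\,\varphi_k(\xi_ky)}{\Psi(\xi_k)} .
\]
Fix $k$, and write $g=g_{k-1}$ and $D=\xi_{k-1}$. The frequencies of $g$ are at most $2MD$ in modulus. The functions $\log p_j$ are bounded and Lipschitz with constant $C_M$. Also $\sum_{j<k}\min\{1,\xi_j|z|\}\le C+C\log(1+D|z|)$. Hence
\begin{equation}\label{eq:temp}
|g'(y)|\le C_MD\,g(y),\qquad g(y+z)\le C_M(1+D|z|)^{C_M}g(y).
\end{equation}

Let $\xi=j\xi_k$ with $1\le|j|\le M$. Then $|\xi|\le n$, and the frequencies of $g$ are at most $|\xi|/4$ in modulus. Take a smooth $\chi$ supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$. The function
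\[
Q(\lambda):=\frac{\chi(\lambda)}{\lambda}\Big(\frac{\omega(\xi+\lambda\xi)^\alpha}{\omega(\xi)^\alpha}-1\Big)
\]
has derivatives of every order bounded independently of $n,\xi,\alpha$. So $Q(\lambda)=\int_\R\widehat Q(z)\e^{\ii\lambda z}\dd z$, where $\widehat Q$ decays rapidly, uniformly in these parameters. Applying \eqref{eq:omega} to each frequency of $g$, we find
\[
H^{\alpha/2}(g\e^{\ii\xi y})-g\,H^{\alpha/2}\e^{\ii\xi y}=\frac{\omega(\xi)^\alpha\e^{\ii\xi y}}{\ii\xi}\int_\R\widehat Q(z)\,g'(y+z/\xi)\dd z .
\]
By \eqref{eq:temp}, the right-hand side has modulus at most $C_M\xi_k^\alpha(D/\xi_k)g(y)$. We sum over the harmonics of $\varphi_k$ and integrate against $c_x\dd\nu$. For $R$ large, \eqref{eq:lac} and \eqref{eq:step} give
\[
\cA u_k\le g_{k-1}\big(p_k(\xi_ky)-1-\eta_k+C_M\eta_k/R\big)\le g_k-g_{k-1}.
\]

Let $u_0:=u_-/(\kappa d\pi^2)$, so that $\cA u_0\le1$ by \eqref{eq:uminus}. The sum telescopes, and $\cA(u_0+\dots+u_K)\le g_K$. Since $\Psi(\xi_k)\ge\xi_k^{\alpha_0}\ge R^{k\alpha_0}$, the number $\epsilon:=\sum_{k\ge1}\|u_k\|_\infty\le\sum_{k\ge1}(MR^{-\alpha_0})^k$ is as small as we wish. By comparison, $A^{-1}g_K\ge u_0-2\epsilon$. For $R$ large this is $\gtrsim1$ on a fixed fraction of $\Omega_n$. Thus $\|A^{-1}g_K\|_2^2\gtrsim n^d$.

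The frequencies of $g_K^2$ have the form $\sum_kl_k\xi_k$ with $|l_k|\le2M$. By \eqref{eq:lac}, such a sum is smaller than $2\pi n$ in modulus, and it vanishes only if every $l_k$ does. It also lies in $2\pi\Z$. Therefore $\sum_{x\in\Omega_n}g_K^2=n^d\prod_k\|p_k\|^2$, and the lemma follows.
\end{proof}

From now on, a function $c(y,\alpha)$ on $[0,1]\times[\alpha_0,2]$ is identified with the weight $c_x(\alpha)=c(hx_1,\alpha)$.

\begin{lemma}\label{lm:small}
Let $1\le c\le\min\{\kappa,2\}$, $\varepsilon_k\in(0,1]$, and $\eta_k:=\varepsilon_k^2/640$. Let $\xi_k\in2\pi\mathbb N$ satisfy \eqref{eq:lac}, with the constant $R$ for $M=2$. Suppose that, for all $y$ and $k=1,\dots,K$,
\begin{equation}\label{eq:near}
\int\Big|c(y,\alpha)-1-\varepsilon_k\sin^2\frac{\xi_ky}2\Big|\dd\nu_{\log\xi_k}(\alpha)\le\frac{\varepsilon_k}{100}.
\end{equation}
Then $\|A^{-1}\|_2\gtrsim\exp\big(\frac1{640}\sum_{k=1}^K\varepsilon_k^2\big)$.
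\end{lemma}

\begin{proof}
We omit the index $k$ and take
\[
\varphi(z):=\frac\varepsilon{40}\cos z,\qquad p(z):=1+\frac\varepsilon{40}\Big[\Big(1+\varepsilon\sin^2\frac z2\Big)\cos z+\frac\varepsilon8\Big].
\]
By \eqref{eq:omega}, $\cA[\varphi(\xi y)]=\Psi(\xi)\varphi(\xi y)\int c\,(\omega(\xi)/\xi)^\alpha\dd\nu_{\log\xi}$. We have $|(\omega(\xi)/\xi)^\alpha-1|\le(\xi/n)^2/12\le\eta^2/12$. So, by \eqref{eq:near}, the last integral is within $\varepsilon/16$ of $1+\varepsilon\sin^2(\xi y/2)$. This gives \eqref{eq:step}. The expression in square brackets has mean $-\varepsilon/8$, and its square is at most $5$. Hence
\[
\|p\|^2\le1-\frac{\varepsilon^2}{160}+\frac{\varepsilon^2}{320}=1-\frac{\varepsilon^2}{320},
\]
and Lemma~\ref{lm:cascade} applies.
\end{proof}

\begin{theorem}\label{th:spectral}
Let $\kappa>1$. There is $\theta=\theta(d,\kappa,\alpha_0)>0$ such that, for every $n$ and $\nu$,
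\[
\Psi(n)\,\Gamma(n)^{\theta}\lesssim\sup_c\mu_2(A_n(c))\lesssim\Psi(n)\,\Gamma(n)^{1/2}.
\]
For a given $\nu$, one function $c(y,\alpha)$ realizes the lower bound for all $n$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorems~\ref{th:eig} and~\ref{th:main} and from $\|A^{-1}\|_2^2\le\|A^{-1}\|_1\|A^{-1}\|_\infty$.

For the lower bound put $\varepsilon:=\min\{\kappa,2\}-1$, $\eta:=\varepsilon^2/640$, and $\varsigma:=\varepsilon/200$. Start with $\xi_0=1$. Given $\xi_k<\infty$, let $t_k:=\log\xi_k$ and choose $q_k$ with
\[
\nu_{t_k}(\alpha\ge q_k)\ge\varsigma\ge\nu_{t_k}(\alpha>q_k).
\]
Let $\xi_{k+1}$ be the least $\xi\in2\pi\mathbb N$ such that $\xi\ge R\xi_k/\eta$ and $\nu_{\log\xi}(\alpha\le q_k)\le\varsigma$. If there is none, put $\xi_{k+1}=t_{k+1}=\infty$ and stop. The intervals $I_k:=(q_{k-1},q_k]$ are disjoint, and $\nu_{t_k}(I_k)\ge1-\varepsilon/100$. Define $c:=1+\varepsilon\sin^2(\xi_ky/2)$ for $\alpha\in I_k$, and $c:=1$ for all other $\alpha$. Then \eqref{eq:near} holds. Let $K$ be the number of indices $k\ge1$ with $R\xi_k\le\eta n$. Lemma~\ref{lm:small} gives
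\begin{equation}\label{eq:K}
\|A^{-1}\|_2\gtrsim\exp(K\varepsilon^2/640);
\end{equation}
for $K=0$ this is contained in Theorem~\ref{th:eig}.

It remains to compare $K$ with $\log\Gamma(n)$. Fix $k$ and write $q=q_k$. The mass $\nu_t(\alpha\ge q)$ is nondecreasing in $t$, and $\nu_t(\alpha\le q)$ is nonincreasing. Let $t'\in[t_k,\infty]$ be the supremum of those $t$ for which $\nu_t(\alpha\le q)>\varsigma$. By minimality, $t_{k+1}\le t'+C$. Put
\[
Z_+(t):=\int_{\alpha\ge q}\e^{t(\alpha-q)}\dd\nu,\qquad Z_-(t):=\int_{\alpha\le q}\e^{t(\alpha-q)}\dd\nu .
\]
On $[t_k,t')$ we have $\varsigma\le Z_+/Z_-\le1/\varsigma$ and
\[
\int|\alpha-q|\dd\nu_t\le\frac{Z_+'}{Z_+}-\frac{Z_-'}{Z_-}=\Big(\log\frac{Z_+}{Z_-}\Big)' .
\]
So the integral of the left-hand side over $[t_k,t')$ is at most $2\log(1/\varsigma)$. By \eqref{eq:dev}, $\int_{t_k}^{t_{k+1}}(e_\kappa-m)\le C$. Since $\log n\le t_{K+1}+C$, formula \eqref{eq:var} gives $\log\Gamma(n)\le C(K+1)$. Combining this with \eqref{eq:K} and Theorem~\ref{th:eig} completes the proof.
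\end{proof}

We can now say exactly which order distributions obey the reduction theorem.

\begin{theorem}\label{th:dich}
Let $\kappa>1$, let $\nu$ be independent of $n$, and let $\alpha^*:=\max\operatorname{supp}\nu$.
\begin{enumerate}
\item[(i)] If $\nu(\{\alpha^*\})>0$, then $\mu_p(A_n(c))\asymp\Psi(n)\asymp n^{\alpha^*}$ for $p=1,2,\infty$ and for all weights. The constants depend also on $\nu(\{\alpha^*\})$.
\item[(ii)] If $\nu(\{\alpha^*\})=0$, then there is a continuous function $c\colon[0,1]\times[\alpha_0,2]\to[1,\kappa]$ such that $\mu_p(A_n(c))/\Psi(n)\to\infty$ as $n\to\infty$, for $p=1$ and $p=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i) we have $\nu(\{\alpha^*\})n^{\alpha^*}\le\Psi(n)\le\Psi_\kappa(n)\le n^{\alpha^*}$, so $\Gamma$ is bounded. The claim follows from Theorems~\ref{th:eig}--\ref{th:spectral}.

In case (ii), $\nu_t((q,\alpha^*))\to1$ as $t\to\infty$, for every $q<\alpha^*$. Put $\varepsilon_k:=(\min\{\kappa,2\}-1)/\sqrt k$, $\eta_k:=\varepsilon_k^2/640$, and $q_0:=\alpha_0$. Choose inductively $\xi_k\in2\pi\mathbb N$ with $\xi_k\ge R\xi_{k-1}/\eta_k$ and $\nu_{\log\xi_k}((q_{k-1},\alpha^*))>1-\varepsilon_k/100$. Then choose $q_k<\alpha^*$ and a continuous $\zeta_k$, supported in $(q_{k-1},q_k)$, with $0\le\zeta_k\le1$ and $\int\zeta_k\dd\nu_{\log\xi_k}>1-\varepsilon_k/100$. The series
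\[
c(y,\alpha):=1+\sum_{k\ge1}\varepsilon_k\,\zeta_k(\alpha)\sin^2\frac{\xi_ky}2
\]
converges uniformly, because the supports are disjoint and $\varepsilon_k\to0$. The integrand in \eqref{eq:near} is at most $1-\zeta_k$, so \eqref{eq:near} holds. For each $K$, Lemma~\ref{lm:small} applies for all large $n$. Since $\sum\varepsilon_k^2=\infty$, we get $\|A^{-1}\|_2\to\infty$. By Theorem~\ref{th:eig}, also $\|A^{-1}\|_1\gtrsim\|A^{-1}\|_2^2\to\infty$.
\end{proof}

\section{The case of equispaced orders}\label{sec:equi}

We return to the orders and the scaling of \eqref{eq:source}, in any dimension $d$. Let
\[
\mathcal T_n:=\sum_{j=0}^{n-1}h^{jh}D_j\,T_n(f_{2-jh}),
\]
where the $D_j$ are diagonal matrices with diagonal entries in $[c_*,c^*]$. After scaling we may take $c_*=1$ and $c^*=\kappa$. Then $\mathcal T_n=hA_n(c)$ with $\nu=h\sum_j\delta_{2-jh}$ and $\alpha_0=1$. Let $a_\kappa\in(0,1]$ be the solution of
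\begin{equation}\label{eq:a}
(1-a_\kappa)\,\e^{a_\kappa}=1-\frac1\kappa .
\end{equation}
Table~\ref{tb:a} lists some values. We have $a_1=1$, and $a_\kappa$ decreases to $0$ as $\kappa\to\infty$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$\kappa$ & 1 & 1.1 & 2 & 5 & 10 & 100\\ \midrule
$a_\kappa$ & 1 & 0.965 & 0.768 & 0.528 & 0.392 & 0.135\\ \bottomrule
\end{tabular}
\caption{The solution of \eqref{eq:a} for several values of the contrast $\kappa=c^*/c_*$.}\label{tb:a}
\end{table}

\begin{theorem}\label{th:equi}
Let $n\ge2$. For all admissible $D_j$, the eigenvalues of $\mathcal T_n$ of smallest and largest modulus have orders $1/n$ and $n/\log n$. Moreover,
\[
\sup_{(D_j)}\mu_1(\mathcal T_n)\asymp\frac{n^2}{(\log n)^{a_\kappa}} .
\]
For $\kappa>1$ there are exponents $\theta_\kappa>0$, with $\theta_\kappa\to\frac12$ as $\kappa\to\infty$, such that
\[
\frac{n^2}{(\log n)^{1-\theta_\kappa}}\lesssim\sup_{(D_j)}\mu_2(\mathcal T_n)\lesssim\frac{n^2}{(\log n)^{(1+a_\kappa)/2}} .
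\]
In particular, the exponents of $\log n$ in both denominators tend to $\frac12$ as $\kappa\to\infty$.
\end{theorem}

\begin{proof}
Let $X$ be a standard exponential random variable and let $t>0$. Under $\nu_t$, the variable $t(2-\alpha)$ has the law of
\[
Y:=ht\Big\lfloor\frac{X\bmod t}{ht}\Big\rfloor,\qquad\text{and}\qquad0\le Y\le X,\quad\mathbb E(X-Y)\le ht+(1+t)\e^{-t}.
\]
By \eqref{eq:expectile}, $t(2-e_\kappa(t))$ is the zero of the function $a\mapsto\kappa\,\mathbb E(a-Y)_+-\mathbb E(Y-a)_+$, whose slope is at least $1$. Replacing $Y$ by $X$ changes this function by at most $\kappa\,\mathbb E(X-Y)$. For $a\ge0$ it turns it into $\kappa(a-1+\e^{-a})-\e^{-a}$, whose zero is $a_\kappa$. Hence
\[
e_\kappa(t)=2-\frac{a_\kappa}t+O(h+\e^{-t}),\qquad t\ge1 .
\]
Integration gives $\Psi_\kappa(n)\asymp n^2(\log n)^{-a_\kappa}$. In particular $\Psi(n)\asymp n^2/\log n$ and $\Gamma(n)\asymp(\log n)^{1-a_\kappa}$. Theorems~\ref{th:eig}--\ref{th:spectral} now give every assertion except the limit of $\theta_\kappa$.

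For that limit let $\Lambda:=\kappa/2$ be large. We may also take $n$ large. Fix an arc $B$ occupying the fraction $1/\Lambda$ of the circle. By uniform approximation of continuous functions, there are real trigonometric polynomials $F$ and $p$ such that:
\begin{itemize}
\item $F$ has mean zero, $F\le3$ everywhere, and $F\le-1/\Lambda$ outside $B$;
\item $p\ge2/\Lambda$ everywhere, $p\ge23$ on $B$, and $\|p\|^2\le C_*/\Lambda$ with an absolute constant $C_*$.
\end{itemize}
Let $\varphi$ have mean zero and satisfy $-\varphi''=F$. We apply Lemma~\ref{lm:cascade} with $\varphi_k=\varphi$, $p_k=p$, $\eta_k=1/\Lambda$, and a suitable $M=M(\Lambda)$. We are free to increase $R$.

Choose $\xi_k\in2\pi\mathbb N$ so that $t_k:=\log\xi_k$ satisfies $0\le t_{k+1}-(\Lambda\log\Lambda)\,t_k\le1$, with $t_1$ large in terms of $\Lambda$ and $R$. Let $K$ be the number of indices $k\ge1$ with $R\xi_k\le n/\Lambda$. Then \eqref{eq:lac} holds, and
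\[
K\ge\frac{\log\log n}{\log(1+\Lambda\log\Lambda)}-C .
\]
The sets $I_k:=\{\alpha\colon1/\Lambda\le t_k(2-\alpha)<\log\Lambda\}$ are disjoint. By the description of $Y$, we have $\nu_{t_k}(I_k)\ge1-3/\Lambda$ for $k\le K$. Put $c(y,\alpha):=\kappa$ if $\alpha\in I_k$ and $\xi_ky\notin B$ modulo $2\pi$ for some $k$, and $c:=1$ otherwise. Then $\int c\dd\nu_{t_k}$ is at least $\Lambda$ when $\xi_ky\notin B$, and is at most $7$ when $\xi_ky\in B$. In both cases
\[
F(\xi_ky)\int c\dd\nu_{t_k}\le p(\xi_ky)-1-\frac2\Lambda .
\]
Apply \eqref{eq:omega} to the finitely many harmonics of $\varphi$. It shows that $\cA[\varphi(\xi_ky)]/\Psi(\xi_k)$ differs from the left-hand side by at most
\[
C_\Lambda\Big(\int(2-\alpha)\dd\nu_{t_k}+\frac{\xi_k^2}{n^2}\Big)\le C_\Lambda\Big(\frac1{t_1}+\frac1{R^2}\Big),
\]
where $C_\Lambda$ depends only on $\Lambda$. This is at most $1/\Lambda$ when $R$ and $t_1$ are large, so \eqref{eq:step} holds. Lemma~\ref{lm:cascade} gives
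\[
\|A^{-1}\|_2\gtrsim\Big(\frac\Lambda{C_*}\Big)^{K/2}\gtrsim(\log n)^{\theta_\kappa},\qquad\theta_\kappa:=\frac{\log(\Lambda/C_*)}{2\log(1+\Lambda\log\Lambda)} .
\]
This exponent tends to $\frac12$ as $\kappa\to\infty$.
\end{proof}

The last statement also shows that the power $\frac12$ in Theorem~\ref{th:spectral} cannot be replaced by a smaller power valid for all $\kappa$.

\section{Conclusions}\label{sec:end}

We have studied fractional centered difference matrices for distributed-order FDEs whose weights vary in space between two positive bounds, in any dimension and for any distribution of orders in $[\alpha_0,2]$. The extreme eigenvalues keep their constant-weight orders. The worst condition number in the $1$-norm is obtained from the constant-weight formula by replacing the mean of the tilted order distribution with an expectile. For a fixed distribution the resulting loss is bounded exactly when the top order carries an atom, and the same is true in the spectral norm.

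Several questions remain open. In the spectral norm we have not determined the exact exponent for a fixed contrast $\kappa$. Our proofs use the complete Bernstein structure of centered differences, so they do not cover arbitrary symbols $f_j\sim|\theta|^{2-jh}$. It would also be useful to find the weakest modulus of continuity of the weights that prevents any loss, and to design preconditioners that are effective for all admissible weights.

\end{document}
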